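# Polynomial-Size Output-Feedback Controllers for Robust State-Based LTL Specifications on Nearly Affine Systems of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output-feedback control of disturbed discrete-time systems against specifications in linear temporal logic (LTL) whose predicates depend on the unobserved state. Grid-based synthesis for this problem is exponential in the number of grid cells. That number is polynomial in a parameter $\kappa$ which measures the spread of scales, typically between the workspace and the disturbance. We prove two results.

(I) Suppose that the disturbance is additive and ranges over a symmetric convex body, and that on each sensor cell the dynamics are affine up to $\nu$ times the disturbance. Suppose also that the problem stays solvable when the disturbance grows by the factor $1+\varepsilon$ and outputs and predicates are blurred by $\varepsilon$ times a sensor cell. Then it has a controller with at most $\kappa^N$ states, where $N$ depends only on the dimension, the formula, $\nu$ and $\varepsilon$. When these are fixed and the data are polyhedral, the controller is computed in time polynomial in $\kappa$ and the input size. All switched affine systems have $\nu=0$, and we need no stability, observability or convexity of predicates.

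(II) In the worst case the number of states grows at least linearly in $\kappa$, and $N$ grows at least as a power of $\nu$ and of $1/\varepsilon$.

## I. Introduction

Abstraction-based control design replaces a continuous plant by a finite model and solves a game on that model [2]. Under state feedback, and for a fixed formula, its cost is polynomial in the number of grid cells.

Under output feedback there are two established routes. The first builds a classical observer and abstracts the observed plant [5], [6]. It avoids games of partial observation, but needs a plant for which a good observer exists. The second solves such a game on the abstraction [3], [4]. Schmuck and Zareian [1] extended the second route to arbitrary observation maps and to LTL formulas over predicates that the controller cannot observe. The price is a determinization that is exponential in the number of grid cells.

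The examples in [1] show why this price matters. A robot senses only the color of the tile below it, or its position up to some error, and must visit regions that it cannot sense. The disturbance in one step is often far smaller than a tile. Rounding to a grid acts as a further disturbance, so the cells must be smaller still. The more accurate the plant, the worse the exponential bound becomes.

For general finite games of partial observation the exponential is unavoidable [8]. We show that it can be removed for plants that are nearly affine on each sensor cell, once a fixed relative tolerance $\varepsilon$ is allowed.

1. For fixed dimension, formula, nonlinearity $\nu$ and tolerance $\varepsilon$, every problem that is solvable with this tolerance has a controller of size polynomial in $\kappa$ (Thm. 1). Its memory is $O(\log\kappa)$ bits, the same order as is needed to name one grid cell. For polyhedral data we obtain an approximation scheme whose running time is polynomial in $\kappa$ and the input size.
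2. This order of memory is optimal. If either $\nu$ or $1/\varepsilon$ is left unrestricted, exponentially many states are needed already in the plane (Prop. 1).

The difficulty is that the controller must follow the plant together with the hidden state of a specification automaton. The resulting sets are not convex, and their directions evolve on unrelated time scales. They cannot be rounded coarsely at every step, because the errors would exceed the disturbance.

In Sec. IV we construct a machine that summarizes such evolutions with $O(\log\kappa)$ bits. It waits until the accumulated disturbance covers one direction, moves that direction into the discrete state, and continues in one dimension less. In Sec. V we use it to build an abstraction whose *hidden* part has size independent of $\kappa$. Only this part is determinized. Our exponents are large, and we make no claim about practical running times.

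## II. Preliminaries

**Notation.** We write $[a;b]=[a,b]\cap\mathbb Z$. The maximum norm and its operator norm are denoted by $|\cdot|$, and the unit cube by $\mathbb B$. Sums of sets are Minkowski sums.

A *body* $K$ is a compact convex set with non-empty interior and $K=-K$. It is the unit ball of a norm $\|\cdot\|_K$. It is *$\kappa$-round* if $\kappa^{-1}\mathbb B\subseteq K\subseteq\kappa\mathbb B$. We use the cancellation law: for non-empty compact convex sets, $K+E\subseteq L+E$ implies $K\subseteq L$.

**Systems.** We use systems $S=(X,X_0,U,F,Y,H)$ as in [1], with $X=\mathbb R^n$, finite sets $U$ and $Y$, and an output map $H:X\rightrightarrows Y$ with non-empty values. There are a workspace $\Theta\supseteq X_0$, a map $f:X\times U\to X$ and a body $W$ such that
$$F(x,u)=f(x,u)+W\ \text{ for }x\in\Theta,\qquad F(x,u)=\emptyset\ \text{ for }x\notin\Theta.$$
A finite or infinite *path* is a sequence $x_0u_0x_1\ldots$ with $x_0\in X_0$ and $x_{k+1}\in F(x_k,u_k)$.

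**Specifications.** An LTL formula $\psi$ is interpreted through predicate maps $P=(P_\Upsilon,P_\Lambda)$. Here $P_\Upsilon:U\rightrightarrows\Upsilon$ and $P_\Lambda:X\rightrightarrows\Lambda$ have non-empty values in finite alphabets. A path generates all sequences $(\mu_k,\lambda_k)_k$ with $\mu_k\in P_\Upsilon(u_k)$ and $\lambda_k\in P_\Lambda(x_k)$.

We fix a complete universal co-Büchi automaton $\mathcal A_\psi=(Q,Q_0,\Upsilon\times\Lambda,\delta,\mathcal F)$ for $\psi$. One exists with $|Q|=2^{O(|\psi|)}$ [9]. A sequence violates $\psi$ iff some run on it visits $\mathcal F$ infinitely often.

**Control Strategies.** A strategy is a map $\mathcal C:Y(UY)^*\to U$. A sequence $\sigma=y_0u_0y_1u_1\ldots$ *follows* $\mathcal C$ if $u_k=\mathcal C(y_0u_0\ldots y_k)$ for all $k$. A *controller with $m$ states* is a strategy computed by a deterministic Mealy machine with $m$ states that reads $Y$ and writes $U$.

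**Control Problem.** We call $\sigma\in(YU)^\omega$ *bad* for $\langle S,\psi,P\rangle$ if one of the following holds.

- (B1) Some path $x_0u_0\ldots x_k$ with $y_i\in H(x_i)$ for $i<k$ has $x_k\notin\Theta$.
- (B2) Some infinite path $x_0u_0x_1\ldots$ with $y_i\in H(x_i)$ for all $i$ generates a sequence that violates $\psi$.

The set $\mathcal W(S,\psi,P)$ consists of the strategies that no bad sequence follows. This is the problem of [1], with (B1) expressing a failure of feedback-composability.

## III. Output-Feedback Control with Relative Tolerance

In this section we describe the class of plants and the tolerance, and we state our results.

**Nearly Affine Systems.** We measure a problem by two numbers $\kappa\ge2$ and $\nu\ge0$.

**Assumption 1.** There are a body $D\subseteq\mathbb R^n$, points $m_y$ and matrices $A_{y,u}$ such that the following hold for all $y$ and $u$.

- (A1) $H^{-1}(y)\cap\Theta\subseteq m_y+D$.
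- (A2) The remainder $e_{y,u}(x)=f(x,u)-f(m_y,u)-A_{y,u}(x-m_y)$ satisfies
$$\|e_{y,u}(x)-e_{y,u}(x')\|_W\le\nu\|x-x'\|_D\quad\text{for all }x,x'\in m_y+2D.$$
- (A3) $D$ and $W$ are $\kappa$-round, and $|m_y|,\ |f(m_y,u)|,\ |A_{y,u}|\le\kappa$.

We call $m_y+D$ a *sensor cell*. It may contain the whole workspace, so (A1) does not require an informative sensor. The sets $X_0$, $\Theta$, $H^{-1}(y)$ and $P_\Lambda^{-1}(\lambda)$ may have any shape. Three families illustrate (A2).

- Switched affine systems $f(x,u)=A_ux+b_u$ have $\nu=0$, however small $W$ is.
- Let the Jacobian of $f(\cdot,u)$ be $\ell$-Lipschitz, $D=r\mathbb B$ and $W=\rho\mathbb B$. Then we can take $\nu=2\ell r^2/\rho$. For $\rho=r^2$ this stays constant as $r\to0$, although a sensor cell contains $r^{-n}$ cells of the size of $W$.
- For Euler models $f(x,u)=x+\tau f_0(x,u)$ with Lipschitz $f_0$ and $W=\tau W_0$, the choice $A_{y,u}=I$ gives a value of $\nu$ that is independent of $\tau$.

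**Relative Tolerance.** We compare the given problem with a slightly harder one.

**Definition 1.** The problem $\langle S^\varepsilon,\psi,P^\varepsilon\rangle$ is obtained by replacing $W$, $H$ and $P_\Lambda$ with
$$(1+\varepsilon)W,\qquad H^\varepsilon(x)=H(x+\varepsilon D),\qquad P^\varepsilon_\Lambda(x)=P_\Lambda(x+\varepsilon D).$$

Intuitively, the dynamics are perturbed on the scale of the disturbance, and the labels on the scale of the sensor. No error of size $\varepsilon D$ is added to the state.

**Theorem 1 (Polynomial controllers).** *For every $n$ there is a constant $c$ with the following property. Let $\langle S,\psi,P\rangle$ satisfy Assumption 1, let $\varepsilon\in(0,1/2]$, and put*
$$N=\big(|Q|(1+\nu)/\varepsilon\big)^{c}.$$

*(i) If $\mathcal W(S^\varepsilon,\psi,P^\varepsilon)\ne\emptyset$, then $\mathcal W(S,\psi,P)$ contains a controller with at most $\kappa^N$ states.*

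*(ii) If the data are polyhedral of size $L$, then an algorithm running in time $(\kappa L)^N$ either returns such a controller or correctly reports that $\mathcal W(S^\varepsilon,\psi,P^\varepsilon)=\emptyset$.*

Here *polyhedral* means that all sets above, including the graphs of the maps $f(\cdot,u)$, are given as finite unions of rational polyhedra, with strict inequalities allowed. The input also contains $\mathcal A_\psi$ and rational values of $\varepsilon$ and of the data in Assumption 1. The strategy assumed in (i) may have infinite memory, and the bound in (i) is independent of $|U|$ and $|Y|$.

The next result, proven in App. C, shows that the form of the bound cannot be improved.

**Proposition 1.** *There are families of problems satisfying Assumption 1, each with a fixed formula, such that $\mathcal W(S^\varepsilon,\psi,P^\varepsilon)\neq\emptyset$ and every controller in $\mathcal W(S,\psi,P)$ has at least*

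- *(i) $\kappa/20$ states, where $n=1$, $\nu=0$, $\varepsilon=1/10$ and $\kappa\ge12$;*
- *(ii) $2^{m-1}$ states, where $n=2$, $\kappa=100m^2$, $\varepsilon=1/10$ and $\nu=O(m^3)$;*
- *(iii) $2^{m-1}$ states, where $n=2$, $\kappa=100m^2$, $\varepsilon=1/(100m)$ and $\nu=0$.*

## IV. Constructing Small Summaries

This section contains the main construction. It concerns compositions of relations and does not refer to control.

### A. Steps and Summaries

**Definition 2.** A *step* of dimension $d$ over a finite set $Q$ is a pair $(G,R)$. The *envelope* $R\subseteq\mathbb R^d\times\mathbb R^d$ is a body, and $G\subseteq Q\times R\times Q$ is an arbitrary set of transitions. We put $G^\theta=G+\theta R$, where the sum leaves the discrete states unchanged.

A *$\theta$-path* of a word $\mathbf g=(G_1,R_1)\ldots(G_T,R_T)$ is a sequence with $(q_{t-1},x_{t-1},x_t,q_t)\in G_t^\theta$ for all $t$. The set $[\mathbf g]^\theta$ collects the tuples $(q_0,x_0,x_T,q_T)$ of all $\theta$-paths. A *$\theta$-summary* of $\mathbf g$ is a set $\widehat G$ with
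$$[\mathbf g]^0\subseteq\widehat G\subseteq[\mathbf g]^\theta.$$

We call $0$-paths *exact*. Let $\operatorname{Env}(\mathbf g)$ be the relational composition of $R_1,\ldots,R_T$. It is a body, and it is $\kappa$-round if all $R_t$ are. Adding a scaled path of the envelopes to an $\alpha$-path gives the first inclusion below, and convexity gives the second:
$$[\mathbf g]^\alpha+\beta\operatorname{Env}(\mathbf g)\subseteq[\mathbf g]^{\alpha+\beta},\qquad[\mathbf g]^\alpha\subseteq Q\times(1+\alpha)\operatorname{Env}(\mathbf g)\times Q.\tag{1}$$
For an interval $I$ of positions, $[I]^\theta$ and $\operatorname{Env}(I)$ refer to the corresponding subword.

A *machine* is a deterministic finite-state automaton that reads steps and has an output attached to each state. It *knows* an object if the object is a function of its state.

**Theorem 2.** *For every $d$ there is a constant $c$ such that, for all $Q$, $\theta\in(0,1/2]$ and $\kappa\ge2$, some machine with at most $\kappa^{(|Q|/\theta)^c}$ states outputs a $\theta$-summary of every non-empty word of at most $\kappa$ steps with $\kappa$-round envelopes.*

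**Conventions.** Constants in $O(\cdot)$ depend only on dimensions. A number is *moderate* if it is at most $(\kappa/\theta)^{O(1)}$. A body is *round* if it is $K$-round for a moderate $K$. A set, or the state set of a machine, is *small* if its size is at most $\kappa^{(|Q|/\theta)^{O(1)}}$. We use three facts.

**(C1)** A product of $(|Q|/\theta)^{O(1)}$ small sets is small. Smallness is preserved when we replace $\kappa$ by a moderate number, $\theta$ by $\theta^{O(1)}$, or $|Q|$ by $|Q|\theta^{-O(1)}$. Hence $O(\theta)$-summaries suffice, and we may assume that $1/\theta$ is a sufficiently large integer.

**(C2)** For every round body $K$ there is a symmetric polytope $K'$ with $K\subseteq K'\subseteq2K$ whose $O(1)$ vertices have a fixed moderate denominator. To obtain it, take a symmetric $\frac18$-net of $K$ in $\|\cdot\|_K$, multiply it by $\frac32$, and round its points with error at most $\frac14$ in that norm. These polytopes form a small family. At the cost of a factor $2$ in accuracy, we may assume that envelopes come from this family.

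**(C3)** A machine that computes $O(\theta)$-summaries can also know a body $\widehat E$ with
$$2\operatorname{Env}(\mathbf g)\subseteq\widehat E\subseteq4\operatorname{Env}(\mathbf g).$$
To this end, run a second copy with one discrete state, in which each transition set is the whole envelope. Let $\widehat E$ be three times the closed symmetric convex hull of its output. By (1), $\widehat E$ contains the continuous part of the summary. If $\operatorname{Env}(\mathbf g)$ is a Cartesian product, we replace $\widehat E$ by the product of its projections.

### B. Static Steps

We first consider a state that stays frozen while displacements accumulate. A *static step* has an envelope $D_t\times Z_t$, with bodies $D_t\subseteq\mathbb R^a$ and $Z_t\subseteq\mathbb R^b$, and transitions $G_t\subseteq Q\times D_t\times Z_t\times Q$. With $G_t^\theta=G_t+\theta(D_t\times Z_t)$ we define
$$[\mathbf g]^\theta=\Big\{\Big(q_0,x,\sum_tz_t,q_T\Big)\ \Big|\ (q_{t-1},x,z_t,q_t)\in G_t^\theta\text{ for all }t\Big\}$$
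and $\operatorname{Env}(\mathbf g)=\bigcap_tD_t\times\sum_tZ_t$. Both (1) and (C3) remain valid.

**Proposition 2.** *Thm. 2 holds for static steps, with $c$ depending on $a$ and $b$.*

The proof is in App. A. Intuitively, a sum of many short displacements is almost convex once the discrete states between them are fixed. It can therefore be followed by a few linear functionals. When a scale changes by a large factor, old steps can be stored in one dimension less.

### C. Removing One Dimension

The next lemma cuts a word into *phases*, inside which the evolution is almost static in suitable coordinates. A phase ends when its accumulated disturbance is no longer negligible in some direction.

**Lemma 1.** *Let $d\ge1$, and consider words as in Thm. 2 with envelopes from the family in (C2). A small machine cuts the word into intervals $I_1,I_2,\ldots$, deciding from the envelopes alone whether the step just read opens a new interval. It has the following properties.*

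*(a) It knows an $O(\theta)$-summary of the current interval.*

*(b) When $I_{j+1}$ opens, it supplies a vector $v_j$ and a linear functional $h_j$. They have moderate norms, come from a small set, and satisfy*
$$(0,v_j)\in\operatorname{Env}(I_j),\qquad h_j(v_j)=\theta^2.\tag{2}$$
*Every exact path through $I_j$ and the next step has $|h_j(x)|\le1$ at its state $x$ after $I_j$.*

*Proof.* **Normal form.** Let $D_t$ be the projection of $R_t$ to its first factor, and let $Z_t=(d+1)\{z\mid(0,z)\in R_t\}$. Choose $b_1,\ldots,b_d\in D_t$ with maximal absolute determinant. All points of $D_t$ have coordinates in $[-1,1]$ in this basis.

Choose a linear map $A_t$ with $(b_i,A_tb_i)\in R_t$ for all $i$. Then $(x,A_tx)\in dR_t$ for $x\in D_t$. Hence $|A_t|=O(\kappa^2)$, and
$$\begin{aligned}(x,x')\in R_t&\ \Longrightarrow\ x\in D_t,\ x'-A_tx\in Z_t,\\ x\in D_t,\ x'-A_tx\in3Z_t&\ \Longrightarrow\ (x,x')\in(4d+3)R_t.\end{aligned}\tag{3}$$

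**Moving coordinates.** Let a phase open with step $s$, and put $\Phi_{s-1}=I$. Fix a mesh $\zeta$ equal to a sufficiently small constant times $\kappa^{-4}$. For each step $t$ of the phase, the machine chooses an invertible matrix $\Phi_t$ with entries in $\zeta\mathbb Z$ and
$$|\Phi_t-A_t\Phi_{t-1}|=O(\zeta).$$
This is possible because, for any matrix $M$, one of the matrices $M+i\zeta I$ with $i\in[0;d]$ is invertible. Put
$$\xi_t=\Phi_t^{-1}x_t,\qquad D'_t=\Phi_{t-1}^{-1}D_t,\qquad Z'_t=2\Phi_t^{-1}Z_t,\qquad Z_{<t}=\sum_{s\le r<t}Z'_r.$$
The machine starts a fresh copy of the machine of Prop. 2 in each phase. It feeds this copy the static steps with envelope $2D'_t\times Z'_t$ and transitions
$$G'_t=\{(q,\xi_{t-1},\xi_t-\xi_{t-1},q')\mid(q,x_{t-1},x_t,q')\in G_t\}+\theta(D'_t\times\{0\}).$$

**Admission.** When a step $t>s$ arrives, (C3) provides a body $\widehat D\times\widehat Z$ for the static steps $s,\ldots,t-1$. Put $E=(\widehat D+\widehat Z)\cap D'_t$. Step $t$ joins the phase if $\widehat Z\subseteq\theta E$. Otherwise it opens a new phase.

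If it joins, cancellation gives $\widehat Z\subseteq2\theta\widehat D$. Since $\widehat D\subseteq8D_s$, we obtain
$$Z_{<t}\subseteq\theta D'_t,\qquad Z_{<t}\subseteq D_s.\tag{4}$$

We now check, by induction on $t$, that the static steps are legitimate. By (4), $2\Phi_{t-1}^{-1}Z_{t-1}\subseteq D_s$, so $|\Phi_{t-1}^{-1}|=O(\kappa^2)$. Also $2\Phi_s^{-1}Z_s\subseteq\Phi_{t-1}^{-1}D_t$, so $|\Phi_{t-1}\Phi_s^{-1}|=O(\kappa^2)$ and $|\Phi_{t-1}|=O(\kappa^4)$. The bounds on $\Phi_{t-1}$ and its inverse are trivial for $t=s$.

The choice of $\zeta$ now gives $(\Phi_t\Phi_{t-1}^{-1}-A_t)D_t\subseteq Z_t$. By (3), in the coordinates $(\xi_{t-1},\xi_t-\xi_{t-1})$ we have
$$R_t\subseteq D'_t\times Z'_t\subseteq(4d+3)R_t.\tag{5}$$
So $G'_t$ lies in its envelope. The norm of $\Phi_t$ is moderate, and so is that of its inverse, because $|\det\Phi_t|\ge\zeta^d$. Thus $\Phi_t$ ranges over a small set, and the static envelopes are round.

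**Proof of (a).** For each $(q,\xi,z,q')$ in the static summary, output $(q,\xi,\Phi_t(\xi+z),q')$.

On an exact path, $\xi_{r-1}-\xi_{s-1}\in Z_{<r}\subseteq\theta D'_r$ by (4) and (5). Hence $(q_{r-1},\xi_{s-1},\xi_r-\xi_{r-1},q_r)\in G'_r$ for every $r$, and the output contains the end points of the path.

Conversely, take a static $\theta$-path with frozen state $\xi$ and displacements $z_r$. Then $z_r\in2Z'_r$. Put $\xi_r=\xi+z_s+\cdots+z_r$. By (4), $\xi_{r-1}-\xi\in2\theta D'_r$. So $(\xi_{r-1},z_r)$ differs from a transition of $G_r$ by an element of $5\theta(D'_r\times Z'_r)$. By (5), the points $\Phi_r\xi_r$ form an $O(\theta)$-path.

**Proof of (b).** Suppose that step $t$ is refused. By separation, there are $v\in\widehat Z$ and a linear functional $h$ with $|h|\le1$ on $E$ and $h(v)>\theta$.

An exact path through step $t$ has $\xi_{t-1}\in D'_t$. By the proof of (a), it also has $\xi_{t-1}\in\widehat D+\widehat Z$. So $h_j=h\circ\Phi_{t-1}^{-1}$ satisfies $|h_j(x_{t-1})|\le1$.

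Write $v/4=\sum_rz_r$ with $z_r\in Z'_r$. By (4), the partial sum before step $r$ lies in $D'_r$. Hence (5) gives $(0,\Phi_{t-1}v)\in4(4d+3)\operatorname{Env}(I_j)$. As $\theta^2/h(v)<\theta$, the vector $v_j=\theta^2\Phi_{t-1}v/h(v)$ satisfies (2).

Both $v_j$ and $h_j$ have moderate norms, since $E$ and $\operatorname{Env}(I_j)$ are round. They are chosen as functions of $R_t$, $\Phi_{t-1}$ and the state of the static machine, so they come from a small set. ∎

Intuitively, (2) says that phase $j$ can absorb a rounding of its end point along $v_j$. A number of levels that depends only on $\theta$ then describes this direction.

*Proof of Thm. 2.* We use induction on $d$. For $d=0$ the machine stores a relation on $Q$.

For $d\ge1$, apply (C2) and run the machine of Lem. 1. Let $\widehat G_j$ be the summary of phase $j$, and let $\widehat E_j$ be the body given for it by (C3). Let $\pi_j:\mathbb R^d\to\mathbb R^{d-1}$ project along $v_j$ onto the coordinate hyperplane that omits a coordinate of $v_j$ of largest absolute value. Then $|\pi_j|\le2$. For $|h_j(x)|\le1$, define the *$j$-code* of $(q,x)$ as
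$$\big((q,\lfloor h_j(x)/\theta^3\rfloor),\ \pi_jx\big).$$
Its discrete part lies in $\bar Q=Q\times[-\theta^{-3};\theta^{-3}]$.

When a phase $j\ge2$ ends, we form a step of dimension $d-1$ over $\bar Q$. Its transitions arise from the tuples $(q,x,x',q')\in\widehat G_j$ with $|h_{j-1}(x)|\le1$ and $|h_j(x')|\le1$. We replace the start of each tuple by its $(j-1)$-code and the end by its $j$-code. The envelope is the round body
$$\{(\pi_{j-1}x,\pi_jx')\mid(x,x')\in\widehat E_j,\ |h_{j-1}(x)|\le1,\ |h_j(x')|\le1\}.$$
We feed this step to the machine for dimension $d-1$, run with accuracy $\theta^3$. Besides that machine and the current phase, we store the machine state that determines $\widehat G_1$, the pair $(v_1,h_1)$ and the latest pair $(v_j,h_j)$. The resulting machine is small.

In phase $1$ we output $\widehat G_1$. In phase $J\ge2$ we combine a transition of $\widehat G_1$ with a transition of $\widehat G_J$ whenever the output of the lower-dimensional machine relates the $1$-code of the end of the first to the $(J-1)$-code of the start of the second. For $J=2$ we require the two codes to be equal. By Lem. 1, our output contains $[\mathbf g]^0$.

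Conversely, take an element of the output. It is witnessed by transitions of $\widehat G_1$ and $\widehat G_J$ and a $\theta^3$-path of the reduced steps. Lift each transition of that path to a transition of $\widehat G_j$ plus $\theta^3$ times a pair in $\widehat E_j$ on which $|h_{j-1}|$ and $|h_j|$ are at most $1$. By (1), we obtain
$$(q_{j-1},x_{j-1}^+,x_j^-,q_j)\in[I_j]^{O(\theta)}\quad\text{for all }j\in[1;J].$$
For $j<J$, the agreement of the codes gives $\pi_jx_j^+=\pi_jx_j^-$ and $|h_j(x_j^+-x_j^-)|\le3\theta^3$. By (2), $x_j^+-x_j^-=\lambda_jv_j$ with $|\lambda_j|\le3\theta$. By (1) and (2), we may replace $x_j^-$ with $x_j^+$ at an additional cost of $3\theta$ in phase $j$.

The paths of the phases now concatenate. Each phase has paid for only one junction, so the result is an $O(\theta)$-path, regardless of the number of phases. ∎

## V. Output-Feedback Controller Synthesis

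We now prove Thm. 1. Put $d=n+1$ and $\theta=\varepsilon/(90(1+\nu))$.

### A. Combining $S$ and $\mathcal A_\psi$

We turn each pair $(y,u)$ into a step. An additional coordinate $s$ absorbs the affine terms, and a bit records visits to $\mathcal F$.

**Definition 3.** The step $(G_{y,u},R_{y,u})$ has the discrete states $Q\times\{0,1\}$. Its transitions are all tuples $((q,b),(x,1),(x',1),(q',b'))$ such that

- $y\in H(x)$ and $x'\in F(x,u)$,
- $q'\in\delta(q,(\mu,\lambda))$ for some $\mu\in P_\Upsilon(u)$ and $\lambda\in P_\Lambda(x)$, and
- $b'=1$ iff $b=1$ or $q'\in\mathcal F$.

Its envelope consists of all pairs $((\xi,s),(\xi',s'))$ with
$$|s|\le1,\qquad\xi-sm_y\in D,\qquad|s'-s|\le\kappa^{-3}/8,$$
$$\xi'-A_{y,u}(\xi-sm_y)-sf(m_y,u)\in(1+\nu)W.$$

The transitions lie in the envelope by (A1) and (A2). By (A3), all envelopes are $K$-round for an integer $K=O((1+\nu)\kappa^5)$.

**Lemma 2.** *Let $((q,b),(\xi,s),(\xi',s'),(q',b'))\in G_{y,u}^{9\theta}$. Then $s,s'\ge4/5$, and the points $\tilde x=\xi/s$ and $\tilde x'=\xi'/s'$ satisfy*
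$$y\in H^\varepsilon(\tilde x),\qquad\tilde x'\in f(\tilde x,u)+(1+\varepsilon)W.$$
*Moreover, $q'\in\delta(q,(\mu,\lambda))$ for some $\mu\in P_\Upsilon(u)$ and $\lambda\in P^\varepsilon_\Lambda(\tilde x)$.*

*Proof.* Put $\eta=9\theta\le1/20$ and drop the indices $y$ and $u$. Let $x$ and $x'=f(x)+w$, with $w\in W$, come from the underlying exact transition. Then $|s-1|\le\eta$ and $|s'-s|\le\eta\kappa^{-3}/8$. Further,
$$\xi-sx=\big(\xi-x-(s-1)m\big)-(s-1)(x-m)\in2\eta D.$$
So $\tilde x-x\in3\eta D\subseteq\varepsilon D$. This proves the claims on $y$ and $q'$, and it shows that $\tilde x\in m+2D$.

For some $z\in\eta(1+\nu)W$ we have
$$\xi'=A(\xi-sm)+sf(m)+e(x)+w+z.$$
Therefore
$$\xi'/s-f(\tilde x)-w=e(x)-e(\tilde x)+(1/s-1)(e(x)+w)+z/s.$$
By (A2), the $W$-norm of the right-hand side is at most $3\eta\nu+4\eta(1+\nu)$.

By (A3), $\|\xi'\|_W\le4\kappa^3(1+\nu)$. Hence $\|\tilde x'-\xi'/s\|_W\le2|s'-s|\,\|\xi'\|_W\le\eta(1+\nu)$. The total error is at most $8\eta(1+\nu)\le\varepsilon$. ∎

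### B. An Abstraction with Few Hidden States

We cut an external sequence into *windows* $J_1,J_2,\ldots$ of $T=K^2$ steps. In each window we run a fresh copy of the machine of Thm. 2, with accuracy $\theta$ and with $T$ in place of $\kappa$.

A window is long enough to absorb a rounding in every direction. Indeed, let $(x_{t-1},x_t)\in R_t$ along a window. Then
$$\Big(\tfrac{t-1}{T}x_{t-1},\tfrac tTx_t\Big)=\tfrac{t-1}{T}(x_{t-1},x_t)+\Big(0,\tfrac1Tx_t\Big)\in2R_t,$$
because $|x_t|/T\le1/K$. So $(0,x_T)\in2\operatorname{Env}(J_j)$.

Let $E_j$ be the projection, to the second factor, of the body that (C3) gives for $J_j$. It contains the end points of all exact paths through $J_j$, and
$$\{0\}\times E_j\subseteq8\operatorname{Env}(J_j).\tag{6}$$
Cover $E_j$ by $M=O(\theta^{-d})$ translates $C_j^1,\ldots,C_j^M$ of $\frac\theta2E_j$. Put $C_0^i=X_0\times\{1\}$ for all $i$.

**Definition 4.** The *hidden states* are $\mathcal H=(Q\times[1;M])\cup\{\bot\}$. The *front end* is a deterministic machine. It stores the position in the current window, the state of the current summary machine, and the final state of the previous one, if any. Suppose that it has just read a pair $(y,u)$ in window $j$ and holds the summary $\widehat G$. It then emits the following edges on $\mathcal H$.

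- It emits a marked loop at $\bot$.
- It emits an edge from $(q,i)$ to $\bot$ if some transition of $\widehat G$ starts in the discrete state $(q,0)$ at a point of $C_{j-1}^i$ and ends at a point $(\xi,s)$ with $\xi/s\notin\Theta$.
- If the window is incomplete, it emits an unmarked loop at each $(q,i)$.
- If the window is complete, it emits an edge from $(q,i)$ to $(q',i')$ for each $((q,0),x,x',(q',b))\in\widehat G$ with $x\in C_{j-1}^i$ and $x'\in C_j^{i'}$. The edge is marked iff $b=1$.

A *rejecting trace* of $\sigma$ starts in $Q_0\times\{1\}$, takes one emitted edge at each time, and takes marked edges infinitely often.

The front end has at most $\kappa^{(|Q|/\theta)^{O(1)}}$ states, while $|\mathcal H|$ does not depend on $\kappa$.

**Proposition 3.** *(i) If $\sigma$ is bad for $\langle S,\psi,P\rangle$, then it has a rejecting trace. (ii) If $\sigma$ has a rejecting trace, then it is bad for $\langle S^\varepsilon,\psi,P^\varepsilon\rangle$.*

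*Proof.* (i) Take a path witnessing (B1) or (B2), together with a run of $\mathcal A_\psi$ along it. In case (B1), a run exists because $\mathcal A_\psi$ is complete. In case (B2), choose a run that visits $\mathcal F$ infinitely often.

Resetting the bit at the start of each window gives exact paths of the steps, which the summaries contain. At the end of window $j$, choose a set $C_j^i$ that contains the current point. The resulting trace enters $\bot$ in case (B1). In case (B2), it takes a marked edge at the end of infinitely many windows.

(ii) For every edge of the trace that ends a window or enters $\bot$, choose a witnessing transition of the summary. The end of the witness for window $j$ and the start of the next witness lie in the same set $C_j^i$, so they differ by an element of $\theta E_j$. By (1) and (6), we can move the former to the latter and stay in $[J_j]^{9\theta}$.

Concatenate the resulting $9\theta$-paths and apply Lem. 2. This yields points $\tilde x_0\in X_0,\tilde x_1,\ldots$ with
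$$y_k\in H^\varepsilon(\tilde x_k),\qquad\tilde x_{k+1}\in f(\tilde x_k,u_k)+(1+\varepsilon)W.$$
It also yields a run of $\mathcal A_\psi$ on a predicate sequence allowed by $P^\varepsilon$.

If some $\tilde x_k$ is outside $\Theta$, the first such point witnesses (B1). This always happens when the trace enters $\bot$. Otherwise the points form an infinite path of $S^\varepsilon$, and the marks show that the run visits $\mathcal F$ infinitely often. This is (B2). ∎

### C. Extracting a Controller

We use two classical results. First, a non-deterministic Büchi automaton with $m$ states has an equivalent deterministic parity automaton with $m^{O(m)}$ states and $O(m)$ priorities, whose transitions are computed in polynomial time [10]. Second, finite parity games are positionally determined, and a game of size $v$ with $p$ priorities is solved in time $v^{O(p)}$ [11].

*Proof of Thm. 1.* The sequences of edge sets that admit a rejecting trace are recognized by a Büchi automaton with $2|\mathcal H|$ states. Determinize and complement it, and compose the result with the front end. For a suitable $c$, this gives a deterministic parity automaton $\mathcal D$ over $Y\times U$ with at most $\kappa^N$ states and $O(|\mathcal H|)$ priorities. It accepts exactly the sequences without a rejecting trace.

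Consider the game in which the environment chooses $y$, the controller answers with $u$, and the controller wins iff $\mathcal D$ accepts. By Prop. 3(ii), every strategy in $\mathcal W(S^\varepsilon,\psi,P^\varepsilon)$ wins this game.

If the controller wins, it has a positional winning strategy. This strategy is a controller whose states are those of $\mathcal D$, and it belongs to $\mathcal W(S,\psi,P)$ by Prop. 3(i). This proves (i).

For (ii), construct $\mathcal D$ as described in App. B and solve the game. After enlarging $c$, this takes time at most $(\kappa L)^N$. ∎

## VI. Related Work

Our starting point is [1]. We take from it the control problem and the idea of combining the plant with a universal co-Büchi automaton before determinizing. That work treats general nonlinear systems, and its completeness statement concerns the finite abstraction. Thm. 1 requires Assumption 1. In return, it is complete up to the tolerance for the continuous plant, and it determinizes an automaton whose size is independent of $\kappa$.

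The knowledge-based abstraction of [3] treats specifications over observables, and its refinement need not terminate. The framework of [4] uses games of imperfect information, observers or detectors. Pan et al. [16] learn symbolic memory representations for partially observable safety games. Our concern is a worst-case bound for all LTL formulas, and we know of no earlier polynomial bound for the class in Thm. 1.

Completeness relative to a perturbed system follows Liu [7], who established it for state feedback using fine grids. Def. 1 separates the scale of the disturbance from the scale of the labels. Prop. 1(iii) shows that the tolerance cannot be made arbitrarily fine without losing the polynomial bound.

Set-valued observers for linear systems are classical [14], and so is the accumulation of enclosure errors [19]. Cong et al. [15] obtain a bounded estimation gap for detectable time-invariant systems. Such observers estimate the current state by a convex set. A state-based specification also requires the correlation between the state and the past values of hidden predicates.

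Several ingredients of our proof come from elsewhere. Epochs of geometric growth, with old data projected to a hyperplane, are adapted from Chan's streaming core-sets [12]. The convexification in App. A is the Shapley–Folkman lemma [13]. Long products of weighted matrices were approximated, for a different purpose, by Colcombet and Daviaud [17]. Regrouping a word at junctions of lower dimension resembles the local divisor method [18].

## Appendix

### A. Proof of Prop. 2

We begin with $a=0$. There is then no frozen state, and $[\mathbf g]^\theta=[\mathbf g]^0+\theta\operatorname{Env}(\mathbf g)$.

Call $\widehat G$ *$E$-close* to $G$ if $\widehat G\subseteq G+E$ and $G\subseteq\widehat G+E$. Under composition these error sets add. It suffices to construct a machine whose output is $O(\theta)\operatorname{Env}(\mathbf g)$-close to $[\mathbf g]^0$. Indeed, (C3) applies to such a machine by cancellation, and adding $O(\theta)\widehat E$ to its output gives an $O(\theta)$-summary.

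**Lemma 3.** *Prop. 2 holds if $a=0$ and all envelopes are boxes $\prod_{i=1}^k[-a_{t,i},a_{t,i}]$.*

*Proof.* Scale by $\kappa/\theta$. Round the numbers $a_{t,i}$ up to integers, and round all displacements toward zero to integer vectors. This costs $O(\theta)$ in accuracy. The machine stores the moderate integers $\alpha_i(t)=\sum_{s\le t}a_{s,i}$.

**Pieces.** The machine partitions $[1;t]$ into intervals called pieces. For each piece $I$ it stores the sums $\sum_{s\in I}a_{s,i}$. The *weight* of $I$ at time $t$ is
$$\sum_{i=1}^k\frac{\sum_{s\in I}a_{s,i}}{\alpha_i(t)}.$$
Weights do not increase with $t$, and they sum to $k$.

Each new step is appended as a singleton. Adjacent pieces are then merged as long as some adjacent pair has total weight at most $\theta$. So there are at most $2k/\theta+1$ pieces, and every piece that is not a singleton has weight at most $\theta$.

For a singleton $\{s\}$, the machine stores $G_s$ with coordinate $i$ rounded to a multiple of $\theta a_{s,i}$. This needs at most $|Q|^2(3/\theta)^k$ bits.

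**Tables.** Let $\Gamma=\{0\}\cup\{\pm(1+\theta)^l\mid l\in\mathbb Z\}$. For $p\in\Gamma^k$, obtain $p^{[t]}$ by setting to zero each coordinate with $|p_i|\alpha_i(t)<\theta$. Then $(p^{[t]})^{[s]}=p^{[s]}$ for $s\le t$. The set
$$\mathcal P_t=\{p\in\Gamma^k\mid p=p^{[t]},\ |p_i|\alpha_i(t)\le1\text{ for all }i\}$$
has $\theta^{-O(1)}$ elements. For all pieces $I$, all $p\in\mathcal P_t$ and all $q,q'$, the machine stores
$$M_I(p,q,q')=\max\sum_{s\in I}\langle p^{[s]},z_s\rangle.$$
The maximum is over the exact paths through $I$ from $q$ to $q'$, and it is $-\infty$ if there are none. A finite entry equals $\langle p,z\rangle$ for a moderate integer vector $z$. So the tables range over a small set.

The tables can be updated exactly. If $p\in\mathcal P_{t+1}$, then $p^{[t]}\in\mathcal P_t$, and the entries of an old piece at $p$ equal those at $p^{[t]}$. Merging two pieces is a max-plus matrix product.

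Applying the definition of $p^{[s]}$ at the last time at which each coordinate is set to zero gives
$$\sum_{s\le t}|\langle p-p^{[s]},z_s\rangle|\le k\theta\tag{7}$$
on every exact path.

**Output.** Rescale so that $\operatorname{Env}(\mathbf g)=\mathbb B$. In the dual coordinates, $\mathcal P_t$ is a $2\theta$-net of $\mathbb B$.

Fix the discrete states at all boundaries of pieces, and let $S_I$ be the set of total displacements of exact paths through $I$ between those states. The tables show whether some $S_I$ is empty, in which case we discard this choice of states.

Let $V$ be the sum of the sets $S_I$ over the non-singleton pieces. By (7), the sum $M(p)$ of their table entries is within $k\theta$ of $\max_{z\in V}\langle p,z\rangle$. Hence
$$\widehat V=\{z\in\mathbb B\mid\langle p,z\rangle\le M(p)+k\theta\text{ for all }p\in\mathcal P_t\}$$
contains $V$. As $\mathcal P_t$ is a $2\theta$-net, $\widehat V\subseteq\operatorname{conv}V+6k\theta\mathbb B$.

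By the Shapley–Folkman lemma [13], each point of $\operatorname{conv}V$ is a sum of points of the sets $\operatorname{conv}S_I$, all but at most $k$ of which lie in $S_I$ itself. Since $S_I\subseteq\theta\mathbb B$ for these pieces, $\operatorname{conv}V\subseteq V+2k\theta\mathbb B$.

Add to $\widehat V$ the stored sets of the singletons, whose errors sum to at most $\theta\mathbb B$. Take the union over the interior boundary states. The result is $O(\theta)\mathbb B$-close to $[\mathbf g]^0$. ∎

**Lemma 4.** *Prop. 2 holds if $a=0$.*

*Proof.* We treat envelopes $Z_t\times C_t$, where $Z_t\subseteq\mathbb R^b$ is a body and $C_t\subseteq\mathbb R^k$ is a box. We use induction on $b$, for all $k$ at once. Lem. 3 is the case $b=0$.

By (C2) and scaling, we may assume that each $Z_t$ has integer vertices. Let $\varphi$ be the first coordinate of $\mathbb R^b$, and let $v_t$ be a vertex of $Z_t$ that maximizes $\varphi$. Put $a_t=\varphi(v_t)\ge1$ and $\alpha_t=\sum_{s\le t}a_s$.

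**Epochs.** Put $s_0=0$ and $s_1=1$. For $j\ge1$, let $s_{j+1}$ be the first $t$ with $\alpha_t>\alpha_{s_j}/\theta$. The epoch $I_j$ is the part of $[s_j;s_{j+1}-1]$ read so far. At time $s_j$ the machine knows the moderate integer vector
$$\bar v_j=\sum_{s_{j-1}<t\le s_j}v_t,\qquad\text{which satisfies }\varphi(\bar v_j)\ge\alpha_{s_j}/2.$$
Let $L_j$ be the segment $[-\bar v_j,\bar v_j]$, and let $\pi_jz=z-\varphi(z)\bar v_j/\varphi(\bar v_j)$. All maps $\pi_j$ project onto the same space $\ker\varphi=\mathbb R^{b-1}$. We let them act as the identity on the box coordinates. Put
$$E_j=\Big(L_j+\sum_{t\in I_j}Z_t\Big)\times\sum_{t\in I_j}C_t.$$
The sums defining the vectors $\bar v_j$ have disjoint ranges. Therefore
$$\sum_jL_j\subseteq\sum_tZ_t,\qquad\sum_jE_j\subseteq2\operatorname{Env}(\mathbf g).\tag{8}$$

**Inside an epoch.** In the coordinates $(\pi_jz,\varphi(z))$, use the round envelopes $\pi_jZ_t\times[-a_t,a_t]\times C_t$. Run the machine for $(b-1,k+1)$ with accuracy $\theta^2$.

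In the original coordinates, the first two factors lie in $Z_t+2a_tL_j/\varphi(\bar v_j)$. Also
$$\sum_{t\in I_j}a_t\le\alpha_{s_j}/\theta\le2\varphi(\bar v_j)/\theta.$$
Hence the output $\widehat G_j$ is $4\theta E_j$-close to $[I_j]^0$.

Run a second copy on the full sets $Z_t\times C_t$ and add $L_j$ to its output. The result is $4\theta E_j$-close to $E_j$. As in (C3), we obtain a product $\widehat E_j$ of a body and a box with $2E_j\subseteq\widehat E_j\subseteq4E_j$.

**Old epochs.** When epoch $j+2$ opens, we feed the step $(\pi_{j+2}\widehat G_j,\pi_{j+2}\widehat E_j)$ to a single machine for $(b-1,k)$ with accuracy $\theta$, called the *archive*. We then discard the machines of epoch $j$. On $E_j$ we have
$$|\varphi|\le2\alpha_{s_{j+1}}\le2\theta\alpha_{s_{j+2}}\le4\theta\varphi(\bar v_{j+2}).$$
So $\pi_{j+2}$ moves each point of $\widehat E_j$ by an element of $16\theta L_{j+2}$.

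We output the composition of the outputs of the archive and of the last two epochs. There are three errors: $\sum_j4\theta E_j$ from the epochs, $\sum_j16\theta L_{j+2}$ from the projections, and $\theta\sum_j\pi_{j+2}\widehat E_j$ from the archive. By (8), each lies in $O(\theta)\operatorname{Env}(\mathbf g)$. The machine stores $O(1)$ small machines and moderate integer vectors, so it is small. ∎

*Proof of Prop. 2.* We use induction on $a$, with Lem. 4 as the base. By (C2), the bodies $D_t$ come from a small family. Let $e$ be the first unit vector of $\mathbb R^a$, and let $\pi$ delete the first coordinate.

Put $s_1=1$ and $\gamma_j=\|e\|_{D_{s_j}}$. Let $s_{j+1}$ be the first $t>s_j$ with $\|e\|_{D_t}>\gamma_j/\theta$. Define the epochs $I_j$ as before. Choose, as a function of $D_{s_j}$, a linear functional $h_j$ with $h_j(e)=\gamma_j$ and $|h_j|\le1$ on $D_{s_j}$.

**Inside an epoch.** For each level $l\in\theta^2\mathbb Z\cap[-1,1]$, run a machine for dimension $a-1$ with accuracy $\theta^2$. Its steps have the transitions
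$$\{(q,\pi x,z,q')\mid(q,x,z,q')\in G_t,\ |h_j(x)-l|\le\theta^2\}$$
and the round envelopes $\pi(D_t\cap\{|h_j|\le2\})\times Z_t$.

Let $\widehat G_j$ consist of all $(q,x,z,q')$ such that, for some $l$, we have $|h_j(x)-l|\le\theta^2$ and machine $l$ outputs $(q,\pi x,z,q')$. The frozen state of an exact path lies in $D_{s_j}$, so $[I_j]^0\subseteq\widehat G_j$.

Conversely, take an element of $\widehat G_j$ with frozen state $x$. For each $t\in I_j$, the witnessing path gives a transition of $G_t$ with state $x_t$ and a vector $r_t\in\theta^2D_t$ such that
$$\pi(x-x_t-r_t)=0,\qquad|h_j(x-x_t-r_t)|\le4\theta^2.$$
So $x-x_t-r_t=\lambda e$ with $|\lambda|\le4\theta^2/\gamma_j$. As $\|e\|_{D_t}\le\gamma_j/\theta$, we get $x-x_t\in5\theta D_t$. The error in the displacement lies in $\theta^2Z_t$. Thus $\widehat G_j$ is a $5\theta$-summary. Let $\widehat D_j\times\widehat Z_j$ be the body given for it by (C3).

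**Old epochs.** When epoch $j+2$ opens, we feed one step to an archive machine for dimension $a-1$ with accuracy $\theta$, and we discard the machines of epoch $j$. This step has the transitions
$$\{(q,\pi x,z,q')\mid(q,x,z,q')\in\widehat G_j,\ |h_{j+2}(x)|\le1\}$$
and the round envelope $\pi(\widehat D_j\cap\{|h_{j+2}|\le1\})\times\widehat Z_j$.

Our output at a frozen state $x$ is the composition of the archive's output at $\pi x$ with the last two summaries $\widehat G_j$ at $x$. It contains $[\mathbf g]^0$, because the frozen state of an exact path lies in every $D_{s_j}$.

For the converse, take an element of the output, with frozen state $x$ and displacement $z_j$ in epoch $j$. We show by downward induction on $j$ that
$$(q_{j-1},x,z_j,q_j)\in[I_j]^{13\theta}.\tag{9}$$
This holds for the last two epochs.

For an archived epoch $j$, lifting the archive's witness and using (1) gives $(q_{j-1},x_j,z_j,q_j)\in[I_j]^{9\theta}$ with $\pi x_j=\pi x$ and $|h_{j+2}(x_j)|\le2$. By (9) for $j+2$, we also have $|h_{j+2}(x)|\le1+13\theta\le2$. So $x-x_j=\lambda e$ with $|\lambda|\le4/\gamma_{j+2}$.

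For $t\in I_j$ we have $\|e\|_{D_t}\le\gamma_{j+1}\le\theta\gamma_{j+2}$. Hence $x-x_j\in4\theta D_t$, which proves (9). The output is therefore a $13\theta$-summary. The machine runs $O(\theta^{-2})$ small machines, so it is small by (C1). ∎

### B. The Running Time in Thm. 1(ii)

For polyhedral data, every set in the construction is a finite union of rational polyhedra in dimension $O(1)$. This includes the condition $\xi/s\notin\Theta$, because $s>0$. In bounded dimension, the following operations on such sets take time polynomial in their representation: Boolean operations, linear images and preimages, Minkowski sums, relational composition, closed convex hulls, inclusion tests and linear optimization.

All choices can be made by fixed rules. A basis of maximal determinant is found among the vertices of a polytope. The nets in (C2) and the covers in Sec. V are grids in such a basis. The functionals $h_j$ are obtained by linear programming.

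Every machine state is stored as $(|Q|/\theta)^{O(1)}$ moderate integers. Summaries and the pairs $(v_j,h_j)$ are stored through the data that determine them, and they are recomputed when needed. So bit lengths do not grow with time.

At each level of the inductions, a transition or an output is computed by $O(1)$ nested operations from the list above, together with enumerations of small index sets. These index sets are the levels, the table entries, and the boundary states and stored points in Lem. 3. The inductions have depth $O(1)$.

One transition of the front end therefore takes time $L^{O(1)}\kappa^{(|Q|/\theta)^{O(1)}}$. Exploring the reachable states constructs $\mathcal D$ within a bound of the same form. ∎

### C. Proof of Prop. 1

**Part (i).** Let $\Theta=D=[-1,1]$, $X_0=\{0\}$ and $W=[-1/\kappa,1/\kappa]$, with a single output. Let $f(x,\mathrm{go})=x+4/\kappa$ and $f(x,\mathrm{stop})=0$. The formula requires that eventually $x\ge1/5$.

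In $S^{1/10}$, applying go $\lceil\kappa/9\rceil$ times stays in $\Theta$ and reaches $x>3/10$. Applying stop forever afterwards wins.

In $S$, the undisturbed path forces a winning controller to apply go at least $\kappa/20$ times in a row. The controller must not apply go forever. With a single output, a controller with $m$ states that applies go $m$ times in a row does so forever. Hence $m\ge\kappa/20$.

**Part (ii).** Let $\Theta=D=[-2,2]^2$ and $W=\kappa^{-1}\mathbb B$. Choose points $a_{i,\beta}\in[0,1]$, for $i\in[1;m]$ and $\beta=\pm1$, with spacing $1/(2m)$. The initial states are the points $(a_{i,\beta},0)$.

The inputs are $\mathrm{ask}_j$ and $\mathrm{locate}_j$ for $j\in[1;m]$, together with $\mathrm{guess}_{\pm1}$ and $\mathrm{rest}$. Choose piecewise linear, $O(m)$-Lipschitz functions $\chi_u:\mathbb R\to[-1,1]$ with the following values within distance $1/(8m)$ of $a_{i,\beta}$.

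| Input $u$ | Value of $\chi_u$ |
|---|---|
| $\mathrm{ask}_j$ | $\beta$ if $j=i$, and $0$ otherwise |
| $\mathrm{locate}_j$ | $1$ if $j=i$, and $-1$ otherwise |
| $\mathrm{guess}_{\beta'}$ | $\beta\beta'$ |
| $\mathrm{rest}$ | $0$ |

Put $f(x,\mathrm{rest})=0$, and $f(x,u)=(x_1,\chi_u(x_1))$ for the other inputs. Then $\nu=O(\kappa m)$.

Let $\omega(x)=x_2$. The output $+1$ is possible iff $\omega(x)\ge-1/2$, and the output $-1$ is possible iff $\omega(x)\le1/2$. The predicate ok holds iff $\omega(x)>0$. The input predicates record only the kind of input, and
$$\psi=\mathrm{ask}\ \mathsf U\ \big(\mathrm{locate}\ \mathsf U\ (\mathrm{guess}\wedge\mathsf X(\mathrm{ok}\wedge\mathsf G\,\mathrm{rest}))\big).$$

In $S^{1/10}$, the coordinate $x_1$ drifts by less than $1/(16m)$ in $2m+1$ steps. A controller wins by applying all ask inputs, then all locate inputs, then guessing the answer it received for the located index, and then resting.

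Now take any winning controller for $S$. For $b\in\{\pm1\}^m$, consider the undisturbed plays in which the first output is $+1$ and $\mathrm{ask}_j$ is always answered by $b_j$. These outputs are consistent with the initial state $(a_{i,b_i},0)$ for every $i$. The controller must eventually choose an input that is not an ask. Let $z(b)$ be the pair of its state and the current output when it first does so.

Suppose that $z(b)=z(b')$ and $b_i\ne b'_i$. The plays from $a_{i,b_i}$ and $a_{i,b'_i}$ give the same answers to all locate inputs. They therefore lead to the same guess, which is wrong in one of them. So $z$ is injective, and the controller has at least $2^{m-1}$ states.

**Part (iii).** Give the inputs distinct codes $t_u\in\{0,\frac1{2m+2},\ldots,1\}$, with $t_{\mathrm{rest}}=0$. Keep $f(x,\mathrm{rest})=0$, and put $f(x,u)=(x_1,t_u)$ for the other inputs. These maps are affine, so $\nu=0$.

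Let $\omega(x)=\chi_u(x_1)$, where $t_u$ is the code nearest to $x_2$ and ties are broken in a fixed way. For $\varepsilon=1/(100m)$, disturbance and blur together change each coordinate by less than $1/(8m)$ during the first $2m+1$ steps. So outputs and predicates behave as in part (ii), and both arguments apply unchanged. ∎
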